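# The Cost of Relaxation and Quantization in Information Blending

Claude

*Autonomous unpublished manuscript*

Defourny, Ryzhov, and Powell choose a noisy linear measurement of the Gaussian objective of a linear program in two steps. They quantize the expected improvement with $N$ scenarios, and then relax the result to a semidefinite program whose tightness they leave open. We determine the worst-case loss of each step up to absolute constants, for bounded programs with $n$ variables and $N\ge2$.

For a risk-neutral decision maker with prior mean zero, the relaxation gap is $\Theta(n^{1/4})$. Adding all products of the nonnegativity constraints and all squares up to an even degree $r\le n$ makes the gap $\Theta((n/r)^{1/4})$. A constant gap therefore requires degree linear in $n$.

For risk aversion $0<\alpha\le\sqrt n$, the policy that maximizes the quantized criterion exactly is not consistent. With noise variance $\sigma^2$, prior covariance at most $\sigma^2 \mathrm I$, and a feasible set of diameter at most one, its worst-case limiting opportunity cost is $\Theta(\sigma n/(\sqrt n+\sqrt{\log N}))$.

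*Keywords:* optimal learning; semidefinite programming; relaxation gap; reformulation-linearization; quantization

*MSC2000 subject classification:* Primary: 90C22; secondary: 90C15, 62L05

## 1. Introduction.

Suppose that we must solve the linear program

$$\text{maximize } x^\top c^{\rm true}\quad\text{over}\quad \mathscr X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},$$

where $\mathscr X$ is nonempty and bounded, and the objective is known only through a belief $c^{\rm true}\sim\mathcal N(\bar c,\Sigma)$ with $\Sigma\succeq0$. Write $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. A decision maker with risk aversion $\alpha\ge0$ implements a maximizer in

$$v_\alpha(\bar c,\Sigma)=\max_{x\in\mathscr X}\{\bar c^\top x-\alpha\|x\|_\Sigma\}.\tag{1}$$

In the information blending model of Defourny et al. [6], the decision maker may first choose a unit vector $u$ and observe $u^\top c^{\rm true}$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The updated belief has mean $\bar c+t\Sigma d_u$ and covariance $\Sigma_u$, with $t\sim\mathcal N(0,1)$ and

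$$d_u=\frac{u}{\sqrt{u^\top\Sigma u+\sigma^2}},\qquad \Sigma_u=\Sigma-\Sigma d_ud_u^\top\Sigma .$$

The expected improvement is $\mathbb K_\alpha(u)=\mathbb E\,v_\alpha(\bar c+t\Sigma d_u,\Sigma_u)-v_\alpha(\bar c,\Sigma)$.

Maximizing $\mathbb K_\alpha$ is a nonconvex problem, which [6] approximates in two steps. First, $t$ is replaced by its optimal quadratic quantizer, with points $t_1<\dots<t_N$ and probabilities $p_i>0$. This gives

$$\hat{\mathbb K}^N_\alpha(u)=\sum_{i=1}^Np_i\,v_\alpha(\bar c+t_i\Sigma d_u,\Sigma_u)-v_\alpha(\bar c,\Sigma).\tag{2}$$

The quantizer is symmetric, and each $t_i$ is the conditional mean of $t$ on its cell. Second, the maximization of (2) is relaxed to a semidefinite program (SDP).

Two guarantees accompany this method. The SDP is tight for $N=1$ [6, Proposition 3]. Repeated maximization of the *exact* criterion is consistent when $\alpha>0$ and the prior covariance is a multiple of the identity [6, §7]. We ask how much of each guarantee survives for finite $N\ge2$.

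Our contributions are as follows.

1. For $\alpha=0$ and $\bar c=0$, we find the exact order of the gap at every even level $r\le n$ of a hierarchy whose level 2 is the SDP of [6]. It is $(n/r)^{1/4}$, with no logarithmic factors, and it occurs already for $\Sigma=\mathrm I$ (Theorem 1).
2. In the same setting, with a singular $\Sigma$, every measurement in the range of an optimal SDP matrix can be suboptimal by a factor of order $n^{1/4}$ (Theorem 2).
3. The cuts used to strengthen the SDP in [6] are redundant, and for $\bar c\ne0$ its gap can be infinite (Propositions 1 and 3).
4. Quantization destroys consistency for every $N$. For $0<\alpha\le\sqrt n$, and under a normalization of $\mathscr X$ and $\Sigma$, we find the exact order of the loss that remains after infinitely many measurements (Theorem 3).

Section 2 reviews earlier work, and §3 defines the relaxations. Section 4 determines their gap. Section 5 treats quantization, and §6 concludes. One proof is deferred to Appendix A.

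## 2. Context and related work.

**2.1. Relaxations of norm maximization.** With $\alpha=0$ and $\bar c=0$, blending amounts to finding the diameter of a linear image of $\mathscr X$. Semidefinite relaxations of Euclidean norm maximization have constant gap over a box (Nesterov [14]), and gap $O(\sqrt{\log n})$ over an intersection of $n$ slabs centered at the origin (Nemirovski et al. [13]). For general polytopes, polynomial factors follow from inscribed ellipsoids (Fu et al. [8]). In the oracle model, the best polynomial-time factor in dimension $n$ has order $\sqrt{n/\log n}$ (Brieden et al. [3]).

The constraints on $x$ in [6] form the doubly nonnegative relaxation (see Burer [4]). Our higher levels add the products of the reformulation-linearization technique (Sherali and Adams [18]) and a larger moment matrix. Recent gap results for related relaxations concern the box (Zhang and Wang [20]) and the sphere (Ghosh [9]).

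The closest precedent for our lower bound is an example of Nemirovski, reported by d'Aspremont and El Ghaoui [5, §4.2]. It uses a scaled orthogonal projector to show that an SDP cannot rule out vectors with about $\sqrt n$ nonzero entries in a subspace. Our case $r=2$ rests on the same obstruction. To reach every level with the correct dependence on $r$, we construct a distribution whose moments are sums of squared numbers, much as probabilities arise from amplitudes in quantum mechanics.

Our upper bound uses the conditioning method of Barak et al. [1] and Raghavendra and Tan [17]. It also uses the squared cosine density, known from bounded normal mean estimation (Bickel [2]). We know of no earlier matching bounds that hold across all levels.

**2.2. Myopic measurement.** Frazier and Powell [7] explain why one noisy measurement can be almost worthless when many would be valuable. This mechanism underlies §5, where quantization turns a small value into exactly zero. Wang and Powell [19] give finite-time guarantees for the unquantized knowledge-gradient policy under a submodularity assumption.

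## 3. Structure of the relaxations.

Throughout the paper $N\ge2$, and in §§3–4 we take $\alpha=0$. Define

$$P=\Sigma+\sigma^2\mathrm I,\qquad B=P^{-1/2}\Sigma,\qquad \tau=\sum_ip_i|t_i|,\qquad V=\max_{\|u\|=1}\hat{\mathbb K}_0^N(u).$$

As $u$ ranges over the unit sphere, so does $w=P^{1/2}d_u$, and $\Sigma d_u=Bw$. If $\bar c=0$, it follows that

$$\hat{\mathbb K}_0^N(u)=\frac\tau2\max_{x,x'\in\mathscr X}w^\top B(x-x'),\qquad V=\frac{\tau\delta}2,\qquad \delta=\operatorname{diam}(B\mathscr X).\tag{3}$$

The formula for $\mathbb K_0$ is the same with $\mathbb E|t|$ in place of $\tau$. Quantization thus only rescales the criterion in this case, which lets us study the relaxation in isolation.

Let $r\ge2$ be even. A *feasible solution at level $r$* consists of linear functionals $L_1,\dots,L_N$ on the polynomials of degree at most $r$ in $(x,d)\in\mathbb R^n\times\mathbb R^n$. They must satisfy the following conditions whenever the argument has degree at most $r$:

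- (a) $L_i(1)=1$ and $L_i(f^2)\ge0$;
- (b) $L_i((Ax-b)f)=0$ and $L_i((d^\top Pd-1)f)=0$;
- (c) $L_i(x^\beta)\ge0$ for every monomial $x^\beta$;
- (d) all the $L_i$ agree on polynomials in $d$ alone.

The value of the relaxation is

$$S_r=\sup\ \sum_ip_iL_i\big((\bar c+t_i\Sigma d)^\top x\big)-v_0(\bar c,\Sigma).\tag{4}$$

Point evaluations show that $S_r\ge V$.

**Lemma 1.** *Let $L$ satisfy* (a)–(c), *and let $|\beta|\le r-1$. Then $L(x^\beta x)\in L(x^\beta)\mathscr X$. In particular, if $L(x^\beta)=0$, then $L$ vanishes on every monomial in $x$ divisible by $x^\beta$.*

*Proof.* The vector $z=L(x^\beta x)$ satisfies $z\ge0$ and $Az=L(x^\beta)b$. This suffices when $L(x^\beta)>0$. Otherwise $z$ is a recession direction of the bounded set $\mathscr X$, so $z=0$. The last assertion follows by induction on the degree. □

The SDP of [6, §6.2] has one positive semidefinite moment matrix of $(1,x,d)$ per scenario. The first moment of $d$ and its second moment $Y$ are common to all scenarios, and $\operatorname{trace}(PY)=1$. In each scenario, the first moment $\mu$ and second moment $Z$ of $x$ are entrywise nonnegative and satisfy $A\mu=b$ and $AZA^\top=bb^\top$. Finally, for a chosen collection of positive vectors $\nu$, the SDP includes the cuts

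$$Z\preceq M_\nu\operatorname{Diag}(\mu)\operatorname{Diag}(\nu)^{-1},\qquad M_\nu=\max_{x\in\mathscr X}\nu^\top x.\tag{5}$$

The recommended measurement is a dominant eigenvector of $Y$.

**Proposition 1.** *For every choice of the cuts* (5), *this SDP has the same feasible solutions as level 2.*

*Proof.* The two equations involving $A$ give $L_i(\|Ax-b\|^2)=0$. By positive semidefiniteness, $L_i((Ax-b)f)=0$ for all affine $f$. The converse is immediate, so it remains to derive (5) from (a)–(c).

Lemma 1 gives $(Z\nu)_j\le M_\nu\mu_j$. Since $Z$ is symmetric and entrywise nonnegative, every $z\in\mathbb R^n$ satisfies

$$z^\top Zz\le\frac12\sum_{j,k}Z_{jk}\Big(z_j^2\frac{\nu_k}{\nu_j}+z_k^2\frac{\nu_j}{\nu_k}\Big)=\sum_jz_j^2\frac{(Z\nu)_j}{\nu_j}\le M_\nu\sum_jz_j^2\frac{\mu_j}{\nu_j}.\qquad\square$$

## 4. The relaxation gap.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha=0$, $\bar c=0$, $\sigma>0$, and $N\ge2$, and let $r$ be even with $2\le r\le n$. Every instance with $n$ variables satisfies*

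$$S_r\le4\,(n/r)^{1/4}\,V.$$

*Some instance with $n$ variables and $\Sigma=\mathrm I$ satisfies $V>0$ and*

$$S_r\ge c_0\,(n/r)^{1/4}\,V.$$

We prove the two bounds in §§4.1 and 4.2.

**4.1. The upper bound.** We first bound the size of the Dikin ellipsoid at a feasible point. The proof is in Appendix A.

**Lemma 2.** *Let $h\in\mathscr X$ have positive coordinates, let $W=\operatorname{Diag}(h)^{-1}$, and let the columns of $U$ be a basis of $\ker A$. Put $H=U(U^\top W^2U)^{-1}U^\top$, or $H=0$ if $\ker A=\{0\}$. For any matrix $B$ with $n$ columns,*

$$\operatorname{trace}(BHB^\top)\le\frac{\pi^2}4\operatorname{diam}(B\mathscr X)^2.$$

The next result shows that a functional with large variance must move its mean substantially when it is conditioned. The mean stays in $\mathscr X$, which limits how often this can happen.

**Proposition 2.** *Let $L$ satisfy* (a)–(c) *at level $r$. For any $x^\circ\in\mathscr X$, the polynomial $F(x)=\|B(x-x^\circ)\|^2$ satisfies*

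$$L(F)\le\delta^2\Big(1+\frac\pi2\sqrt{\frac n{r-1}}\Big).$$

*Proof.* If $x_j=0$ throughout $\mathscr X$, then Lemma 1 shows that $L$ vanishes on all monomials in $x$ that contain $x_j$. We may delete such coordinates, which only decreases $n$. The case $\mathscr X=\{0\}$ is trivial, so assume that $\mathscr X$ has a positive point.

Let $a$ maximize $\sum_j\log x_j$ over $\mathscr X$. The gradient at $a$ is orthogonal to $\ker A$, so $\sum_jx_j/(na_j)=1$ on $\mathscr X$. By Lemma 1,

$$L(f)=\sum_j\frac{L(x_jf)}{na_j}\qquad\text{for polynomials $f(x)$ with }\deg f\le r-1.\tag{6}$$

We define random monomials $x^{\beta_0},\dots,x^{\beta_{r-1}}$, starting from $\beta_0=0$. Given $\beta_k$, put

$$L^k(f)=\frac{L(x^{\beta_k}f)}{L(x^{\beta_k})},\qquad \mu^k=L^k(x)\in\mathscr X.$$

Choose $j$ with probability $\mu^k_j/(na_j)$, and multiply the monomial by $x_j$. The denominators remain positive. By (6) and the last assertion of Lemma 1, $L^k(f)$ is a martingale for $k\le r-\deg f$, for each nonconstant polynomial $f(x)$.

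Fix $k\le r-2$, and write $\mu=\mu^k$ and $C=L^k(xx^\top)-\mu\mu^\top$. The columns $C_j$ lie in $\ker A$, and $C_j=0$ when $\mu_j=0$. Choosing $j$ changes the mean by $C_j/\mu_j$.

Take $W$ and $H$ from Lemma 2 at the point $h=(a+\mu)/2$. Since $a_j\mu_j\le h_j^2$,

$$G_k:=\mathbb E\big[\|B(\mu^{k+1}-\mu^k)\|^2\,\big|\,\beta_k\big]=\frac1n\sum_{j:\,\mu_j>0}\frac{\|BC_j\|^2}{a_j\mu_j}\ge\frac1n\|BCW\|_F^2 .$$

The matrix $HW^2$ acts as the identity on $\ker A$. Hence $C=CW^2H$ and $HW^2H=H$. The Cauchy–Schwarz inequality and Lemma 2 now give

$$\operatorname{trace}(BCB^\top)\le\|BCW\|_F\,\|WHB^\top\|_F\le\sqrt{nG_k}\cdot\frac{\pi\delta}2 .$$

Because $L^k(F)=F(\mu^k)+\operatorname{trace}(BCB^\top)$ and $F(\mu^k)\le\delta^2$, we obtain

$$L(F)=\mathbb E\,L^k(F)\le\delta^2+\frac{\pi\delta}2\sqrt{n\,\mathbb EG_k}.$$

Martingale increments are orthogonal, so

$$\sum_{k=0}^{r-2}\mathbb EG_k=\mathbb E\|B(\mu^{r-1}-\mu^0)\|^2\le\delta^2.$$

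Some $k$ therefore has $\mathbb EG_k\le\delta^2/(r-1)$, and the result follows. □

*Proof of the upper bound in Theorem 1.* Put $w=P^{1/2}d$, so that $L_i(\|w\|^2)=1$. By (d) and $\sum_ip_it_i=0$, the objective in (4) equals

$$\sum_ip_it_iL_i\big(w^\top B(x-x^\circ)\big).$$

Condition (a) yields the Cauchy–Schwarz inequality for $L_i$, so this is at most $\sum_ip_i|t_i|\sqrt{L_i(F)}$. Proposition 2 and (3) give

$$S_r\le2V\Big(1+\frac\pi2\sqrt{\frac n{r-1}}\Big)^{1/2}\le4(n/r)^{1/4}V,$$

where the last step uses $r-1\ge r/2$ and $r\le n$. □

**4.2. A matching example.** We use the following theorem of Kashin [10]. There is an absolute constant $\kappa\ge1$ such that, for every even $m=2q$, some subspace $E\subset\mathbb R^m$ of dimension $q$ satisfies

$$\|y\|\le\kappa\|y\|_1/\sqrt m\qquad\text{for all }y\in E.$$

Fix such a subspace with $q\ge3$. For $x=(x^+,x^-)\in\mathbb R^{2m}$, write $y(x)=x^+-x^-$, and define

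$$\mathscr X_0=\{x\ge0:\ y(x)\in E,\ \mathbf 1^\top x=1\}.$$

Every $x\in\mathscr X_0$ has $\|y(x)\|\le\kappa/\sqrt m$. We now construct a random vector that obeys the equations of $\mathscr X_0$ and passes test (c), although $\|y\|$ is much larger on average when $r\ll m$.

**Lemma 3.** *For each even $r\ge2$, there is a random vector $X\in\mathbb R^{2m}$ with finite moments of order $r$ such that:*

1. *almost surely, $y(X)\in E\setminus\{0\}$ and $\mathbf 1^\top X=1$;*
2. *the law of $X$ is invariant under exchanging $X^+$ and $X^-$;*
3. *$\mathbb EX^\beta\ge0$ whenever $|\beta|\le r$;*
4. *$\displaystyle\mathbb E\|y(X)\|\ge\frac1{5\sqrt m}\Big(\frac{q-1}{r+1}\Big)^{1/4}$.*

*Proof.* Let $\rho=((q-1)/(r+1))^{1/4}$. Under a reference measure with expectation $\mathbb E_0$, let $\zeta$ and $\zeta'$ be independent and uniform on the sphere of radius $\rho$ in $E$. Put

$$g=\frac1{\sqrt2}\Big(\frac{\mathbf 1}{\sqrt m}+\zeta,\ \frac{\mathbf 1}{\sqrt m}-\zeta\Big),$$

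and define $g'$ from $\zeta'$ in the same way. Let $\xi$ be the entrywise product of $g$ and $g'$. With $T=\zeta^\top\zeta'/\rho^2$, we have

$$y(\xi)=\frac{\zeta+\zeta'}{\sqrt m}\in E,\qquad \ell:=\mathbf 1^\top\xi=1+\rho^2T.$$

By independence, every moment of $\xi$ is a square:

$$\mathbb E_0\,\xi^\beta=(\mathbb E_0\,g^\beta)^2\ge0.\tag{7}$$

Let $\mathbb P$ have density $\ell^r/\mathbb E_0\ell^r$ with respect to the reference measure, and set $X=\xi/\ell$. Since $\xi$ is bounded, $X$ has finite moments of order $r$ under $\mathbb P$.

Property 1 is immediate, and property 2 follows by negating both $\zeta$ and $\zeta'$. For $|\beta|\le r$,

$$\mathbb EX^\beta=\frac{\mathbb E_0[\xi^\beta(\mathbf 1^\top\xi)^{r-|\beta|}]}{\mathbb E_0\ell^r}.$$

Expanding the numerator and applying (7) proves property 3.

For property 4, note that the reference density of $T$ is proportional to $(1-T^2)^{(q-3)/2}$ on $[-1,1]$. Integration by parts gives

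$$\mathbb E_0[\rho^2T\ell^{r+1}]=\frac{(r+1)\rho^4}{q-1}\,\mathbb E_0[(1-T^2)\ell^r]\le\mathbb E_0\ell^r.$$

Since $\rho^2T=\ell-1$, this says that $\mathbb E\ell^2\le\mathbb E\ell+1$. Thus $(\mathbb E|\ell|)^2\le\mathbb E|\ell|+1$, and so $\mathbb E|\ell|<5/3$.

Moreover, $\mathbb P(T\ge0)\ge1/2$. Indeed, the reference law of $T$ is symmetric, and $|1+\rho^2T|\ge|1-\rho^2T|$ for $T\ge0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|y(X)\|=\frac\rho{\sqrt m}\,\mathbb E\frac{\sqrt{2+2T}}{|\ell|}\ge\frac{\sqrt2\rho}{\sqrt m}\cdot\frac{\mathbb P(T\ge0)^2}{\mathbb E|\ell|}\ge\frac\rho{5\sqrt m}.\qquad\square$$

*Proof of the lower bound in Theorem 1.* For $n<18$, the inequality $S_r\ge V$ suffices if $c_0$ is small. Otherwise, let $q=\lfloor n/6\rfloor$. We use $3m=6q$ variables and fix the remaining ones at zero.

Define the linear map

$$\Phi(x)=\big((\mathbf 1^\top x)\mathbf 1+y(x),\ x/\sqrt m\big)\in\mathbb R^m\times\mathbb R^{2m},$$

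and let $\mathscr X=\Phi(\mathscr X_0)$. All coefficients of $\Phi$ are nonnegative, and its second block is a positive multiple of $x$. Hence $\mathscr X$ is the intersection of an affine space with the nonnegative orthant, as required.

Take $\Sigma=\mathrm I$, so that $B=\gamma\mathrm I$ with $\gamma=(1+\sigma^2)^{-1/2}$. We have $\operatorname{diam}(\mathscr X)^2\le(4\kappa^2+2)/m$. By (3),

$$0<V\le2\tau\gamma\kappa/\sqrt m.$$

With $X$ from Lemma 3, set $D=\gamma\,(y(X)/\|y(X)\|,\,0)$. Then $D^\top PD=1$, and the law of $D$ is symmetric. Define

$$L_i(f)=\begin{cases}\mathbb E f(\Phi(X),D),&t_i\ge0,\\ \mathbb E f(\Phi(X),-D),&t_i<0.\end{cases}$$

These are expectations under distributions that satisfy all the equations, so (a) and (b) hold. Condition (c) follows from property 3 and the nonnegative coefficients of $\Phi$. Condition (d) follows from the symmetry of $D$.

As $\mathbb ED=0$, the objective equals $\tau\,\mathbb E[D^\top\Phi(X)]=\tau\gamma\,\mathbb E\|y(X)\|$. Therefore

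$$\frac{S_r}V\ge\frac1{10\kappa}\Big(\frac{q-1}{r+1}\Big)^{1/4}\ge\frac1{10\kappa}\Big(\frac n{18r}\Big)^{1/4},$$

using $q-1\ge n/12$ and $r+1\le3r/2$. □

**4.3. The recommended measurement.** A loose bound could still lead to a good measurement. The next example shows that the SDP can instead discard the one direction worth measuring. It applies to the eigenvector rule of [6], to sampling from $\mathcal N(0,Y)$, and to any other rule that stays in the range of $Y$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every $n\ge14$, $\sigma>0$, and $N\ge2$, there is an instance with $\alpha=0$, $\bar c=0$, singular $\Sigma$, and $V>0$ in which, for every optimal solution at level 2, every unit vector $u$ in the range of $Y$ satisfies*

$$\mathbb K_0(u)\le C_0\,n^{-1/4}\max_{\|u'\|=1}\mathbb K_0(u').$$

*Proof.* Let $q=\lfloor(n-2)/4\rfloor$ and $m=2q$. Let $\Lambda$ be the maximum of $L(\|y(x)\|^2)$ over functionals of degree 2 in $x$ alone that satisfy (a), (c), and the equations of $\mathscr X_0$ as in (b). This set is compact. Lemma 3 with $r=2$ gives

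$$\sqrt{m\Lambda}\ge\tfrac15\big((q-1)/3\big)^{1/4}.\tag{8}$$

Add two variables $s^+,s^-$, write $s=s^++s^-$, and set

$$\mathscr X=\{z=(x,s^+,s^-)\ge0:\ y(x)\in E,\ \mathbf 1^\top x+s=1\}.$$

Any remaining variables are fixed at zero.

Let $\Pi_1$ be the orthogonal projector onto $\mathscr F=\{(y,-y,0,0):y\in\mathbb R^m\}$, and let $\Pi_2$ be the orthogonal projector onto the line through $(0,0,1,-1)$. The map $\lambda\mapsto\lambda/\sqrt{\lambda+\sigma^2}$ is a bijection of $[0,\infty)$. We can therefore choose $\Sigma$, with the same eigenspaces as $B$, so that $B=\sqrt2\,\Pi_1+\sqrt\Lambda\,\Pi_2$. Then

$$\|Bz\|^2=\|y(x)\|^2+\frac\Lambda2(s^+-s^-)^2 .$$

Let $L$ satisfy (a)–(c) for $\mathscr X$, and put $Z=L(xx^\top)$ and $\theta=\mathbf 1^\top Z\mathbf 1$. If $\theta>0$, then the first moment $Z\mathbf 1/\theta$ and second moment $Z/\theta$ are admissible in the definition of $\Lambda$. If $\theta=0$, then $Z=0$. In either case, $L(\|y(x)\|^2)\le\Lambda\theta$.

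Conditions (b) and (c) give $\theta\le1-L(s)$ and $L((s^+-s^-)^2)\le L(s^2)\le L(s)$. Hence

$$L(\|Bz\|^2)\le\Lambda\big(1-L(s)/2\big).\tag{9}$$

With $w=P^{1/2}d$, the objective $\sum_ip_it_iL_i(w^\top Bz)$ is therefore at most $\tau\sqrt\Lambda$.

This value is attained. Take a maximizer in the definition of $\Lambda$, and average it with its image under the exchange of $x^+$ and $x^-$, so that $y(x)$ has mean zero. Then substitute $s^\pm=0$ and $w=\pm Bz/\sqrt\Lambda$, with the plus sign when $t_i\ge0$.

Every optimal solution must consequently have $L_N(w^\top Bz)=\sqrt\Lambda$. By (9) and the Cauchy–Schwarz inequality, this forces

$$L_N(s)=0,\qquad L_N\big(\|w-Bz/\sqrt\Lambda\|^2\big)=0.$$

Thus $P^{1/2}YP^{1/2}=BL_N(zz^\top)B/\Lambda$. By Lemma 1, the rows and columns of $L_N(zz^\top)$ indexed by $s^\pm$ vanish. Since $P$ acts as a scalar on $\mathscr F$, the range of $Y$ lies in $\mathscr F$.

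For a unit vector $u\in\mathscr F$, (3) and Kashin's inequality give $\hat{\mathbb K}_0^N(u)\le\tau\kappa/\sqrt m$. The two feasible points with $s^+=1$ and with $s^-=1$ give $V\ge\tau\sqrt{\Lambda/2}$. The result follows from (8), because $\mathbb K_0$ is proportional to $\hat{\mathbb K}^N_0$. □

**4.4. Nonzero prior means.** The assumption $\bar c=0$ cannot be dropped from the upper bound in Theorem 1.

**Proposition 3.** *For every $N\ge2$, there is an instance with $\alpha=0$, $n=2$, and $\Sigma=\mathrm I$ in which $V=0<S_2$.*

*Proof.* Take $\mathscr X=\{x\ge0:x_1+x_2=1\}$ and $\bar c=(0,-2t_N)$. Since $\|d_u\|=\gamma<1$, the point $(1,0)$ is optimal in every scenario of (2). Hence $V=0$.

Let $\eta$ equal each of $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$, and zero otherwise. Put $d=(0,\gamma\eta)$. In scenario $i$, put $x=(0,1)$ if $t_i\eta>0$, and $x=(1,0)$ otherwise. The resulting expectations are feasible at level 2. Their value is at least $\tau\gamma\sqrt\varepsilon/2-t_N\varepsilon$, which is positive for small $\varepsilon$. □

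## 5. Convergence under quantization.

We now remove the relaxation and suppose that (2) is maximized exactly. Let $(\bar c_k,\Sigma_k)$ be the belief after $k$ measurements. The *quantized policy* next measures a unit vector $u_k$ that maximizes $\hat{\mathbb K}^N_\alpha$ at this belief. Let $x_k$ be the decision given by (1), with all ties broken measurably. Its expected opportunity cost is

$$R_k=\mathbb E\Big[\max_{x\in\mathscr X}x^\top c^{\rm true}-x_k^\top c^{\rm true}\Big].$$

**Theorem 3.** *Let $n\ge4$, $N\ge2$, and $0<\alpha\le\sqrt n$. If $\operatorname{diam}\mathscr X\le1$ and $\Sigma_0\preceq\sigma^2\mathrm I$, then for every prior mean the quantized policy satisfies*

$$\limsup_{k\to\infty}R_k\le\frac{4\sigma n}{\sqrt n+t_N}.$$

*There is such an instance, with $\Sigma_0$ a positive multiple of the identity, in which every tie-breaking rule gives*

$$R_k\ge\frac{\sigma n}{280(\sqrt n+t_N)}\qquad\text{for all }k.$$

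*Proof of the upper bound.* Since the $t_i$ are conditional means, Jensen's inequality gives $0\le\hat{\mathbb K}^N_\alpha\le\mathbb K_\alpha$. The expectations of $\mathbb K_\alpha(u_k)$ telescope, and

$$\mathbb Ev_\alpha(\bar c_k,\Sigma_k)\le\mathbb E\max_{x\in\mathscr X}x^\top c^{\rm true}<\infty.$$

These expectations are therefore summable, so $\max_u\hat{\mathbb K}^N_\alpha(u)\to0$ almost surely.

The martingale $\bar c_k$ and the decreasing sequence $\Sigma_k$ converge almost surely. Call the limit $(\bar c,\Sigma)$. By continuity, $\hat{\mathbb K}^N_\alpha$ vanishes identically at this belief.

Let $x^*$ attain $v_\alpha(\bar c,\Sigma)$. Using $x^*$ in every scenario shows that

$$0=\hat{\mathbb K}^N_\alpha(u)\ge\alpha\big(\|x^*\|_\Sigma-\|x^*\|_{\Sigma_u}\big)\ge0\qquad\text{for all }u.$$

It follows that $\Sigma x^*=0$, and that $x^*$ is optimal in every scenario, with value $\bar c^\top x^*$.

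Now take $x^*+h\in\mathscr X$ with $h\neq0$, and put $s=\|h\|_\Sigma\le\sigma$. For $u=h/\|h\|$,

$$h^\top\Sigma d_u=\frac{s^2}{\sqrt{s^2+\sigma^2\|h\|^2}}\ge\frac{s^2}{\sqrt2\,\sigma}.$$

Optimality of $x^*$ in scenario $N$ then yields

$$\bar c^\top h\le\alpha s-\frac{t_Ns^2}{\sqrt2\,\sigma}.\tag{10}$$

With $g\sim\mathcal N(0,\mathrm I_n)$, define

$$\Psi(\bar c,\Sigma)=\mathbb E_g\max_{x\in\mathscr X}(\bar c+\Sigma^{1/2}g)^\top x-v_\alpha(\bar c,\Sigma).$$

We have $R_k\le\mathbb E\Psi(\bar c_k,\Sigma_k)$, and $\Psi$ is continuous and bounded on $\{\Sigma\preceq\sigma^2\mathrm I\}$. It therefore suffices to bound $\Psi$ at the limit. By (10) and $\mathbb E(\|g\|+\alpha)^2\le4n$,

$$\Psi(\bar c,\Sigma)\le\mathbb E_g\max_{0\le s\le\sigma}\Big\{(\|g\|+\alpha)s-\frac{t_Ns^2}{\sqrt2\,\sigma}\Big\}\le\min\Big\{2\sigma\sqrt n,\ \frac{\sqrt2\,\sigma n}{t_N}\Big\}\le\frac{4\sigma n}{\sqrt n+t_N}.\qquad\square$$

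*Proof of the lower bound.* Let $p=\lfloor n/2\rfloor-1\ge n/5$, and fix a leftover variable at zero if $n$ is odd. Define

$$\mathscr X=\Big\{\big(\tfrac12+\lambda,\ \tfrac12-\lambda,\ z,\ z'\big)\ge0:\ z_j+z_j'=\frac\lambda{\sqrt p}\ \text{ for }1\le j\le p\Big\}.$$

The constraints force $0\le\lambda\le1/2$, and $\operatorname{diam}\mathscr X\le1$. Put $x^*=(\frac12,\frac12,0,0)$ and $u^*=x^*/\|x^*\|$. Every feasible point has the form $x^*+h$ with $h\perp u^*$ and $\|h\|\le2\lambda$.

Choose

$$s=\frac{\sigma\sqrt p}{8(\sqrt n+t_N)}\le\sigma,\qquad \Delta=\frac{s\sqrt p}4,\qquad \Sigma_0=s^2\mathrm I,\qquad \bar c_0=\big(-\tfrac\Delta2,\tfrac\Delta2,0,0\big).$$

We claim that the policy measures only $\pm u^*$. Suppose that it has done so up to the present. The current belief then satisfies

$$\bar c-\bar c_0\in\mathbb Ru^*,\qquad \Sigma=s^2(\mathrm I-u^*u^{*\top})+s_0^2u^*u^{*\top},\qquad 0<s_0\le s.$$

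In particular, $\bar c^\top h=-\Delta\lambda$ and $h^\top\Sigma x^*=0$. Hence $x^*$ is the unique maximizer in (1).

For any unit vector $u$,

$$|h^\top\Sigma d_u|\le\frac{2s^2\lambda}\sigma,\qquad (x^{*\top}\Sigma d_u)^2\le\frac{s_0^2(u^\top u^*)^2}{s_0^2+\sigma^2}\,\|x^*\|_\Sigma^2.\tag{11}$$

The second inequality is an equality at $u=\pm u^*$. Its right side is at most $\|x^*\|_\Sigma^2/2$, so $|x^{*\top}\Sigma d_u|\le\|x^*\|_{\Sigma_u}$.

Since $h^\top\Sigma_ux^*=-(h^\top\Sigma d_u)(x^{*\top}\Sigma d_u)$, the Cauchy–Schwarz inequality gives

$$\|x^*+h\|_{\Sigma_u}\ge\|x^*\|_{\Sigma_u}+\frac{h^\top\Sigma_ux^*}{\|x^*\|_{\Sigma_u}}\ge\|x^*\|_{\Sigma_u}-|h^\top\Sigma d_u|.$$

In any scenario, moving from $x^*$ to $x^*+h$ thus changes the objective by at most

$$-\Delta\lambda+(t_N+\alpha)\frac{2s^2\lambda}\sigma\le0.$$

Consequently, $\hat{\mathbb K}^N_\alpha(u)=\alpha(\|x^*\|_\Sigma-\|x^*\|_{\Sigma_u})$. By (11), its only maximizers are $\pm u^*$. This proves the claim by induction, and shows that $x_k=x^*$ for all $k$.

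A decision maker who knew $c^{\rm true}$ could take $\lambda=1/2$ and use the better coordinate of each pair $(z_j,z_j')$. The maximum of two independent $\mathcal N(0,s^2)$ variables has mean $s/\sqrt\pi$. Therefore

$$R_k\ge\frac12\Big(s\sqrt{\frac p\pi}-\Delta\Big)\ge\frac{s\sqrt p}7\ge\frac{\sigma n}{280(\sqrt n+t_N)}.\qquad\square$$

The example satisfies the hypotheses of the consistency result in [6, §7], so its failure is due to quantization alone. For the optimal quadratic quantizer of $\mathcal N(0,1)$, Pagès and Sagna [15] show that $t_N/\sqrt{\log N}\to\sqrt6$. Theorem 3 therefore gives the order stated in the abstract.

For comparison, consider $K$ measurements that cycle through the coordinates. They give $\Sigma_K\preceq\sigma^2\mathrm I/(1+\lfloor K/n\rfloor)$. Optimality in (1) implies $\bar c_K^\top(x-x_K)\le\alpha\|x-x_K\|_{\Sigma_K}$, and hence

$$R_K\le\frac{(\sqrt n+\alpha)\sigma}{\sqrt{1+\lfloor K/n\rfloor}}\le\frac{4\sigma n}{\sqrt n+\sqrt K}.$$

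Up to a constant, then, the quantized policy with an unlimited budget has no better worst-case guarantee than $O(\log N)$ fixed measurements.

The proof of Theorem 3 uses only symmetry and the conditional mean property of the quantizer. With the three cells $(-\infty,-T]$, $(-T,T)$, and $[T,\infty)$, the largest point exceeds $T$, and the limiting loss is at most $4\sigma n/T$. For the limiting loss, what matters is the position of the outermost scenario.

## 6. Conclusion.

We have determined how far two guarantees for information blending extend to finitely many scenarios. For a risk-neutral decision maker with prior mean zero, the SDP has a gap of order $n^{1/4}$ as soon as $N\ge2$. Its cuts do not reduce this gap, and level $r$ of the hierarchy reduces it only to order $(n/r)^{1/4}$. For a risk-averse decision maker, under the assumptions of Theorem 3, optimal quantization leaves a permanent worst-case loss that decays like $1/\sqrt{\log N}$ for fixed $n$.

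The hierarchy of §3 does not include products of inequality constraints with squares, which appear as localizing matrices in Lasserre [11]. Our upper bound remains valid if these are added, but our lower bound does not cover them. Low-degree lower bounds for detecting a sparse vector in a subspace (Mao and Wein [12]) suggest that the exponent $1/4$ persists at every fixed level. We have not proved this.

## Appendix A. Proof of Lemma 2.

Assume $\ker A\ne\{0\}$. Let $\varphi(s)=\cos^2(\pi s/2)$ for $|s|<1$, and $\varphi(s)=0$ otherwise. This function is even and log-concave, and its derivative is Lipschitz.

Let $a_j^\top$ be the rows of $WU$, and let $\theta$ have density

$$f(\theta)\propto\prod_j\varphi(a_j^\top\theta).$$

Since $WU$ has full column rank, $f$ has compact support. On that support, $|(U\theta)_j|\le h_j$ for all $j$. Hence both $h\pm U\theta$ belong to $\mathscr X$, and

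$$\|BU\theta\|\le\tfrac12\operatorname{diam}(B\mathscr X).\tag{A1}$$

Put $\psi=\nabla\log f(\theta)$. Because $f$ has compact support and a Lipschitz gradient, integration by parts gives $\mathbb E[\theta\psi^\top]=-\mathrm I$ and $\int\nabla^2f=0$. The latter identity implies

$$J:=\mathbb E[\psi\psi^\top]=-\mathbb E\nabla^2\log f=\frac{\pi^2}2\sum_j\mathbb E\Big[\frac1{\varphi(a_j^\top\theta)}\Big]a_ja_j^\top\succ0 .$$

Fix $j$ with $a_j\ne0$. The density of $a_j^\top\theta$ on $(-1,1)$ is proportional to $\varphi(s)\chi(s)$, where $\chi(s)$ integrates the other factors over the hyperplane $a_j^\top\theta=s$. Marginals of log-concave functions are log-concave (Prékopa [16]). Thus $\chi$ is log-concave and even, and so it is nonincreasing on $[0,1)$.

The function $\varphi$ is also nonincreasing there, and $\int_0^1\varphi=1/2$. Chebyshev's integral inequality gives

$$\mathbb E\Big[\frac1{\varphi(a_j^\top\theta)}\Big]=\frac{\int_0^1\chi}{\int_0^1\varphi\chi}\le2 .$$

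It follows that $J\preceq\pi^2U^\top W^2U$.

Finally, the second moment matrix of $\theta+J^{-1}\psi$ equals $\mathbb E[\theta\theta^\top]-J^{-1}$ and is positive semidefinite. Therefore $U\,\mathbb E[\theta\theta^\top]\,U^\top\succeq H/\pi^2$. Together with (A1), this gives

$$\operatorname{trace}(BHB^\top)\le\pi^2\,\mathbb E\|BU\theta\|^2\le\frac{\pi^2}4\operatorname{diam}(B\mathscr X)^2.\qquad\square$$
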